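# Small Eigenvalues, Memory, and Passes over the Matrix: A Converse to the Block Conjugate Gradient Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A symmetric positive definite matrix of order $n$ is read by rows from secondary storage, and its eigenvalues are known to satisfy $\ell_j\le\lambda_j\le1$. Put $\ell_{n+1}=1$ and $P=\min_j(1+j/s)\ell_{j+1}^{-1/2}$. In exact arithmetic, and for polynomially bounded condition numbers, a randomized block conjugate gradient algorithm storing $O(s)$ vectors reaches a fixed accuracy in $O(P\log n)$ passes. We prove a converse. If $s\ge P^8$ and $\ell_n\le(\log n)^{-3}$, then every algorithm with $ns$ bits of memory needs $P/(\log n)^8$ passes in the worst case to reach a small constant relative error. The algorithm may be randomized and may process the entries in any way. The main tool is a method of hiding an $r\times r$ matrix in one of order $n$ so that, up to logarithmic factors, each bit learned about it costs $n/r$ bits of communication.

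## 1. INTRODUCTION

The conjugate gradient algorithm of Hestenes and Stiefel [16] reduces the error in $Ax=b$ by a fixed factor in $O(\sqrt{\lambda_n/\lambda_1})$ steps. O'Leary [20] showed that a block of $s$ vectors replaces $\lambda_1$ by $\lambda_s$ in the rate and gives termination in $\lceil n/s\rceil$ steps. She recommended the block form for matrices with separated eigenvalues and for matrices held on secondary storage, where the cost is the number of times $A$ is read. The effect of small outlying eigenvalues was analyzed by Axelsson and Lindskog [3] for one vector, and by Chen, Huber, Lin, and Zaid [9] for random blocks. In these block bounds memory buys the removal of small eigenvalues, at the price of about one stored vector each. We ask whether this price must be paid.

For algorithms that see $A$ only through products with vectors, lower bounds were given by Nemirovski and Yudin [18], Simchowitz, El Alaoui, and Recht [23], Braverman et al. [7], Dereziński, Epperly, and Meyer [11], and Shamir [22]. Kacham and Woodruff [17] treated general linear measurements for low rank approximation. A program that reads the entries is not bound by these results. It can sample, sketch, relax, or build a preconditioner.

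For unrestricted algorithms, Dagan, Kur, and Shamir [10] proved quadratic memory bounds for one pass. Arjevani and Shamir [1] proved a bound for one round of communication, and a bound for many rounds under a span assumption. The number of bits that distributed solvers must exchange is studied in [13, 24]. These results do not relate the memory to the number of small eigenvalues.

We use the following model. A *profile* is a sequence $0<\ell_1\le\dots\le\ell_n\le\ell_{n+1}=1$. The class $\mathcal A(\ell)$ consists of the symmetric matrices whose increasingly ordered eigenvalues satisfy $\ell_j\le\lambda_j\le1$. A *pass* presents the rows of $A$ in order. After each row, the algorithm replaces its memory by an arbitrary function of the old memory, the row, and the position. It knows $b$ and $\ell$, and its random bits are free and may be reread. The answer $\hat x$ is computed from the final memory. The algorithm has *accuracy* $\varepsilon$ if, for all $A\in\mathcal A(\ell)$ and all $b$,
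$$\|\hat x-x^*\|_A\le\varepsilon\|x^*\|_A,\qquad x^*=A^{-1}b,$$
with probability at least $2/3$. Put $L=\log n$ and
$$P_s=\min_{0\le j\le n}\ \frac{1+j/s}{\sqrt{\ell_{j+1}}}. \tag{1}$$
The choices $j=0$, $j=s-1$, and $j=n$ correspond to the classical rate, O'Leary's rate, and finite termination. Our results are as follows.

(1) If $\ell_1$ and $\varepsilon$ are at least $n^{-O(1)}$, then $O(P_sL)$ passes suffice with $O(ns)$ real numbers of storage. If the minimizing $j$ has $j^2\le ns$, they suffice with $O(nsL)$ bits. This follows readily from known results.

(2) If $\ell_n\le L^{-3}$, then every $p$-pass algorithm with $ns$ bits and small constant accuracy has $p\ge P_{s'}/L^8$, where $s'=\max(s,p^8)$. This is the main result. For $s\ge P_s^8$ it matches (1) up to logarithmic factors, whatever the shape of the profile.

(3) For the Weyl profile $\ell_j=L^{-3}(j/n)^{2/d}$, $d\ge1$, and $n^{1+\sigma}$ bits with $8/(8+d)<\sigma<1$, the least number of passes is $n^{(1-\sigma)/d}$ up to logarithmic factors. This is O'Leary's $\ell_s^{-1/2}$ with $s=n^\sigma$.

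Section 2 gives the upper bounds. In Sec. 3 we show that two parties sharing a random system of order $r$ cannot beat the Chebyshev count of rounds without disclosing on the order of $r^2$ bits. Padding this system with an identity matrix would charge only $r$ bits for each small eigenvalue, whereas block methods spend $n$. Section 4 supplies the missing factor $n/r$. The two parts are combined in Sec. 5, and the limitations are discussed in Sec. 6.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and dimensions are sufficiently large. We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, spectral, and Frobenius norms, and $\operatorname{Re}M=(M+M^T)/2$. Singular values are ordered increasingly. An operator on a subspace is extended by zero. Entropy, relative entropy, and mutual information are $H$, $D$, and $I$. Other symbols are local to each section.

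## 2. UPPER BOUNDS FROM BLOCK METHODS

THEOREM 1. *Let $\ell_1,\varepsilon\ge n^{-O(1)}$, $1\le s\le n$, and $0\le j\le n$. Accuracy $\varepsilon$ is reached in $O\big((1+j/s)\ell_{j+1}^{-1/2}L\big)$ passes*

(a) *in exact arithmetic with $O(ns)$ stored numbers, by the block conjugate gradient algorithm applied to a small random diagonal perturbation of $A$, with $b$ and $s$ Gaussian vectors as right hand sides;*

(b) *with $O((ns+j^2)L)$ bits, by a block Chebyshev algorithm.*

*Proof.* As in [20], we use the extra columns to cancel the lowest eigencomponents. Let $U$ contain the first $j$ eigenvectors. Suppose that $\|\Omega\|\le M$ and that $U^T\Omega$ has a right inverse of norm at most $M$. Let $\phi(\lambda)=1-\lambda\psi(\lambda)$ be the scaled Chebyshev polynomial of degree $\nu$ for $[\ell_{j+1}/2,2]$. On that interval $|\phi|\le\vartheta=2\exp(-\nu\sqrt{\ell_{j+1}})$. The vector
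$$x(u)=\psi(A)b+\phi(A)\Omega u$$
has error $\phi(A)(x^*-\Omega u)$. Some $u$ with $|u|\le M|x^*|$ satisfies $U^T(x^*-\Omega u)=0$, and for it the error is at most $\vartheta(1+M^2)|x^*|$.

(a): Take $\Omega=(\Omega_0,A\Omega_0,\dots,A^{t-1}\Omega_0)$, where $\Omega_0$ is the Gaussian block and $t=\lceil j/s\rceil$. We use two known facts, each valid with probability $0.99$.

- A uniform random diagonal perturbation of size $n^{-O(1)}$ makes all eigenvalue gaps at least $n^{-O(1)}$ [8, Lemma 3.10].
- If a diagonal matrix of order $ts=O(n)$ has bounded entries, and its entries and gaps are at least $n^{-O(1)}$, then its square block Krylov matrix with a Gaussian starting block has smallest singular value at least $n^{-O(t)}$ [8, Theorem 4.1].

Adding dummy eigenvalues if $ts>j$, we obtain $M=n^{O(t)}$. Take $\nu=O((1+t)\ell_{j+1}^{-1/2}L)$. The vector $x(u)$ lies in the block Krylov space of depth $\nu+t$, over which the algorithm minimizes the error [20, Theorem 2].

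(b): Take $\Omega$ Gaussian of size $n\times j$, regenerated from the random bits when needed. Then $M=n^{O(1)}$ with probability $0.99$. Choose $\vartheta=n^{-O(1)}$ small and minimize $\|x^*-x(u)\|_A^2+\vartheta^2|u|^2$. This means solving
$$\big(\Omega^T\phi(A)^2A\Omega+\vartheta^2I\big)u=\Omega^T\phi(A)^2b .$$
The matrix is formed $s$ columns at a time, in $2\nu+1$ passes for each group. Its condition number is $n^{O(1)}$, and errors in the scaled three term recurrence grow polynomially in $\nu$. Hence words of $O(L)$ bits suffice. ∎

## 3. A TWO PARTY PROBLEM

For a subspace $V\subseteq\mathbb R^r$, let $\gamma_V$ be the law of a skew-symmetric operator on $V$ with independent $N(0,1/r)$ entries above the diagonal. Let $G_1,G_2$ be independent with law $\gamma_{\mathbb R^r}$ conditioned on $\|G_i\|\le3$, an event of probability at least $1-e^{-cr}$. Assume
$$k\ge80,\qquad k^9\log^3r\le r,\qquad \eta=1/k,\qquad B=\eta I+G_1+G_2 . \tag{2}$$
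Party $i$ knows $G_i$, and $i'$ denotes the other party. They alternately send $T$ finite messages, which form the transcript $\mathcal T$. Each message is drawn from a law depending on the sender's matrix and the earlier messages. Every protocol with private randomness can be written in this way.

Let $t,\alpha,\rho$ be small absolute constants and $d_0$ a large one, all fixed in the proof of Lemma 2. Put $\mathcal Pf(X)=\mathbb Ef(X+\sqrt tW)$ with $W\sim\gamma_V$. A law $\mu$ on the skew operators on $V$ of norm at most 3 is *regular* if the following hold.

(R1) For every $f$ that is 1-Lipschitz in the Frobenius norm and every real $\lambda$,
$$\log\mathbb E_\mu\exp\big(\lambda(\mathcal Pf-\mathbb E_\mu\mathcal Pf)\big)\le2\lambda^2/r .$$

(R2) The results of any $d_0$ adaptively chosen products $Xv$ have relative entropy at most $\alpha r$ under $\mu$ with respect to $\gamma_V$.

By (R2), an event determined by $d_0$ products that has $\gamma_V$-probability at most $e^{-cr}$ has $\mu$-probability at most $(\alpha r+1)/(cr)$. The law $\gamma_V$ conditioned on the convex set $\|X\|\le3$ is regular, by the Bakry–Émery criterion [4].

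The first lemma combines the density restoring idea of Göös, Pitassi, and Watson [14] with a decomposition into concentrated measures in the spirit of Austin [2]. We call all public data the *state*.

LEMMA 1. *Each party can follow each of its messages by further announcements, depending on its own matrix, the state, and fresh randomness, so that the following holds after every turn. There are public subspaces $V_i$, with projectors $\Pi_i$, such that $G_i$ is public except for $X_i=\Pi_iG_i\Pi_i$. Given the state, $X_1$ and $X_2$ are independent and have regular laws. The $V_i$ decrease with time, and*
$$\mathbb E(\operatorname{codim}V_1+\operatorname{codim}V_2)\le C\big(1+I(G_1,G_2;\mathcal T)\big)/r .$$

*Proof.* Announcements of this kind preserve conditional independence. For the current law $\mu$ of one party's block, let
$$\Psi(\mu)=D(\mu\mathcal P\,\|\,\gamma_V\mathcal P),\qquad \Theta(\mu)=\beta D(\mu\|\gamma_V)-\Psi(\mu),\qquad \beta=\frac2{2+t},$$
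where $\mu\mathcal P$ is the law of $X+\sqrt tW$. Entropy decay for the Ornstein–Uhlenbeck semigroup [4] gives $\Psi(\mu)\le D(\mu\|\gamma_V)/(1+t)$. Thus $\Theta\ge0$, and initially $\Theta\le1$. We examine three operations.

*Messages.* Since $\Psi$ is convex, a message raises $\mathbb E\Theta$ by at most its information about $G_i$ given the state. Given $G_i$ and the earlier messages, it is independent of the added announcements. Conditioning on these announcements therefore cannot increase its information. The total rise is at most $I(G_1,G_2;\mathcal T)$.

*Products.* Announcing $Xv$ replaces $V$ by $V\ominus v$. Write $X=X'+X''$, where $X''$ is the new compression. The two parts are independent under $\gamma_V$. If $\Delta$ is the relative entropy of $X'$, the chain rule and convexity give
$$\Psi(\mu)\le\frac{\Delta}{1+t}+\mathbb E\,\Psi(\text{law of }X''\text{ given }X').$$
Hence $\mathbb E\Theta$ falls by at least $t\Delta/6$. Carrying out a strategy that violates (R2) lowers $\mathbb E\Theta$ by at least $t\alpha r/6$ and uses at most $d_0$ dimensions.

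*Splitting.* The function $\Theta$ is lower semicontinuous on the compact set of laws on the ball. Thus, among all representations of $\mu$ as a mixture, one minimizes the average of $\Theta$. The minimum $\check\Theta(\mu)$ is convex, lower semicontinuous, and at most $\Theta(\mu)$. By Jensen's inequality, almost every component of a minimizing mixture satisfies $\Theta=\check\Theta$. The party chooses such a mixture measurably, draws a component conditionally on $X$, and announces it. This does not raise $\mathbb E\Theta$.

We claim that such a component $\mu$ satisfies (R1). Let $\mu'$ have bounded density with respect to $\mu$, and write $\mu=\epsilon\mu'+(1-\epsilon)\mu''$. This splitting cannot lower the average of $\Theta$, and $D(\mu''\|\mu)=O(\epsilon^2)$. Letting $\epsilon\to0$ gives
$$D(\mu'\mathcal P\|\mu\mathcal P)\le\beta D(\mu'\|\mu).$$
Let $\varphi(\lambda)$ be the left side of (R1). Take $\mu'\propto e^{\lambda\mathcal Pf/\beta}\mu$, and bound the left side above from below by the variational formula with test function $\lambda f$. With Gaussian concentration in $W$, this gives
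$$\beta\varphi(\lambda/\beta)\le\varphi(\lambda)+t\lambda^2/r .$$
For $\lambda>0$, divide by $\lambda$ and iterate toward zero. We obtain $\varphi(\lambda)/\lambda\le t\lambda\beta/((1-\beta)r)=2\lambda/r$. Replacing $f$ by $-f$ covers $\lambda<0$.

After each message, the sender alternates splittings with violating strategies until (R2) holds after a splitting. The process ends because $\dim V$ falls. Since $\Theta\ge0$, the expected number of strategies used is at most $6(2+I(G_1,G_2;\mathcal T))/(t\alpha r)$. ∎

Let $a=1/\sqrt2$ and $\mathcal D(V)=\{\Sigma:\|\Sigma-aI_V\|\le1/20\}$. Call an operator $\omega$ on $V$ *admissible* if
$$\operatorname{Re}\omega\succeq\eta I,\quad \|\omega\|\le210k,\quad \omega=aI+E+\Lambda,\quad \|E\|\le\tfrac1{16},\quad \operatorname{rank}\Lambda\le3\rho r .$$
For $\Sigma\in\mathcal D(V)$ put $\Gamma=(\omega+\Sigma)^{-1}$, $Z=X-\Sigma$, and
$$\tau=Z(I+\Gamma Z)^{-1}=Z-Z(\omega+X)^{-1}Z .$$
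Then $\|\Gamma\|\le2$ and $(\omega+X)^{-1}=\Gamma-\Gamma\tau\Gamma$. Also $\|\tau\|\le Ck$ when $\|X\|\le3$.

LEMMA 2. *Let $X$ have a regular law $\mu$, let $\operatorname{codim}V\le\rho r$, and let $\omega$ be admissible.*

(a) *There is a function $\tilde\tau(X)$ with mean zero such that, for all matrices $Q$,*
$$\|\tilde\tau\|\le C,\qquad \mathbb E\|\tau-\mathbb E\tau-\tilde\tau\|^2\le e^{-cr},\qquad \mathbb Ee^{\operatorname{tr}Q^T\tilde\tau}\le e^{C\|Q\|_F^2/r}.$$

(b) *The operator $\Sigma(\omega)=[\mathbb E(\omega+X)^{-1}]^{-1}-\omega$ lies in $\mathcal D(V)$.*

*Proof.* Call $X$ *good* if $\|X\|\le3$ and $\|(\omega+X)^{-1}\|\le200$. We first show that $X$ is good with probability at least $1-e^{-cr}$.

Let $F$ be spanned by the eigenvectors of $\operatorname{Re}\omega$ with eigenvalues below $1/2$, so that $\dim F\le6\rho r$. Let $\Pi$ project onto the complement in $V$ of $F+EF+\operatorname{range}\Lambda$. For a fixed unit vector $v$, (R2) gives $|\Pi Xv|\ge0.95$ with probability $0.99$. For $f(X)=|\Pi Xv|$ we have $f\le\mathcal Pf\le f+\sqrt t$. If $t\le0.01$, (R1) now gives $|\Pi Xv|\ge3/4$ except with probability $e^{-cr}$. For small $\rho$, a $\frac1{12}$-net yields $|\Pi Xv|\ge|v|/2$ simultaneously for all $v\in F$.

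Suppose $|x|=1$ and $|(\omega+X)x|=\delta$. The part of $x$ orthogonal to $F$ has norm at most $\sqrt{2\delta}$. Applying $\Pi$ gives $\delta\ge\frac12-\frac92\sqrt{2\delta}$, so $\delta>1/200$.

(a): The matrix $\tau$ is the lower left block of the inverse of
$$M(X)=\begin{pmatrix}I&\Gamma\\-Z&I\end{pmatrix},$$
and $\|M(X)^{-1}\|\le C_1$ for good $X$, with $C_1$ absolute. For a complex matrix with singular value decomposition $\sum\sigma_ju_jv_j^*$, define
$$\iota\Big(\sum\sigma_ju_jv_j^*\Big)=\sum\min(\sigma_j^{-1},4C_1^2\sigma_j)\,v_ju_j^* .$$
This map is bounded, and it equals the inverse when $\sigma_{\min}\ge1/(2C_1)$. It is Lipschitz in the Frobenius norm, being a block of a Lipschitz function of the Hermitian dilation.

Let $f(X)$ be the entrywise real part of the lower left block of $\mathbb E\,\iota(M(X+\mathrm i\sqrt tW'))$, where $W'\sim\gamma_V$. In $\mathcal Pf$ the argument $X$ is perturbed by $\sqrt t(W+\mathrm iW')$. The law of this perturbation is invariant under multiplication by $e^{\mathrm i\theta}$, and its norm is at most $6\sqrt t$ except with probability $e^{-cr}$. Choose $t$ with $6\sqrt t\le1/(2C_1)$. The mean value property of the inverse gives $\|\mathcal Pf(X)-\tau\|\le e^{-cr}$ for good $X$. Now put $\tilde\tau=\mathcal Pf-\mathbb E\mathcal Pf$ and apply (R1).

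(b): First let $X\sim\gamma_V$, $R=(\omega+X)^{-1}$, and $g=\mathbb E\operatorname{tr}R/r\ge0$. Integration by parts gives
$$\mathbb E\,XR=r^{-1}\,\mathbb E\big[(\operatorname{tr}R)R-R^TR\big].$$
The Gaussian Poincaré inequality gives $\operatorname{Var}\operatorname{tr}R\le2k^4$. Therefore
$$(\omega+gI)\,\mathbb ER=I+O(k^3/r). \tag{3}$$
The matrix $\operatorname{Re}(\omega+gI)^{-1}$ is positive, and all but $6\rho r$ of its eigenvalues lie between the two numbers $(a+g\pm\frac1{16})^{-1}$. Solving (3) for $\mathbb ER$ and taking traces gives first $g\ge1/2$, and then
$$|g(g+a)-1|\le g/16+O(\rho).$$
Since $g(g+a)-1=(g-a)(g+2a)$, we have $|g-a|\le1/30$ for small $\rho$. Take $\Sigma=gI$. By (3), the Gaussian mean of $\tau$ is $O(k^4/r)$.

Fix unit vectors $u,v$. For good $X$, the inverse of $M(X)$ is approximated within $10^{-3}$ by a polynomial of bounded degree in $M(X)$ and $M(X)^T$. Thus $u^T\tau v$ is approximated by a number $\xi(X)$ determined by $d_0$ products, where $d_0$ is absolute. Under $\gamma_V$, concentration of $u^T\mathcal Pf\,v$ gives $|\xi|\le3\cdot10^{-3}$ except with probability $e^{-cr}$.

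For small $\alpha$, (R2) therefore shows that $\bar\tau=\mathbb E_\mu\tau$ has norm at most $1/100$. Finally,
$$\Sigma(\omega)=gI+(I-\bar\tau\Gamma)^{-1}\bar\tau,$$
and the last term has norm below $1/60$. ∎

In the next two lemmas we fix a state of Lemma 1 with $\operatorname{codim}V_1+\operatorname{codim}V_2\le\rho r$, and expectations are conditional on it. Then $B=B_0+X_1+X_2$, where $B_0-\eta I$ is public and skew, with rank at most $2\rho r$ and norm at most 12. We replace each $X_i$ by a deterministic matrix, using the subordination equations of operator-valued free probability [6].

LEMMA 3. *There are $\Sigma_i\in\mathcal D(V_i)$ such that, with*
$$\Gamma=(B_0+\Sigma_1+\Sigma_2)^{-1},\qquad Z_i=X_i-\Sigma_i,\qquad \tau_i=Z_i(I+\Gamma Z_i)^{-1},$$
*we have $\mathbb E\tau_i=0$, and Lemma 2(a) applies to $\tau_i$. Moreover, for every vector $e$,*
$$\sum_i|\Pi_i\Gamma e|^2\le2e^T\Gamma e,\quad \|\Gamma\|\le k,\quad \|\Pi_i\Gamma\Pi_j\|\le2,\quad \|\Gamma\Pi_i\|_F^2\le2\operatorname{tr}\Gamma . \tag{4}$$

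*Proof.* Let $\omega_i$ be the Schur complement of $B_0+\Sigma_{i'}$ on $V_i$. It differs from the compression to $V_i$ by a matrix of rank at most $\operatorname{codim}V_i$, and it is admissible. By Lemma 2(b) and Brouwer's theorem, the map $(\Sigma_1,\Sigma_2)\mapsto(\Sigma(\omega_1),\Sigma(\omega_2))$ has a fixed point. There
$$\mathbb E(\omega_i+X_i)^{-1}=(\omega_i+\Sigma_i)^{-1}=\Pi_i\Gamma\Pi_i,$$
which says that $\mathbb E\tau_i=0$. The bounds (4) follow from $\operatorname{Re}\Gamma^{-1}\succeq\eta I+(\Pi_1+\Pi_2)/2$, applied to $\Gamma$ and to $\Gamma^T$. ∎

The next lemma shows that a party can predict only one step beyond the public approximation. Its proof is a pointer chasing argument (compare [19]), carried out relative to the current state.

LEMMA 4. *Let $|e|=1$, $x=B^{-1}e$, and $y=\Gamma e$. Let $h$ be a unit vector determined by $X_i$ and independent randomness. Then*
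$$\mathbb E\big[h^T(x-y+\Gamma\tau_iy)\big]^2\le\zeta^2\,e^T\Gamma e,\qquad \zeta=C\Big(\frac{k^9\log^2r}{r}\Big)^{1/4}=o(1).$$
*If $h$ is not random, the same bound holds for $\mathbb E[h^T(x-y)]^2$.*

*Proof.* We have $x=y-B^{-1}(Z_1+Z_2)y$. For either party $l$, any $v\in V_l$, and $w=\Gamma\tau_lv$, the definition of $\tau_l$ gives $Z_l(v-w)=\tau_lv$. Hence
$$B^{-1}Z_lv=w-B^{-1}Z_{l'}w . \tag{5}$$
Since $(v-w)^TX_l(v-w)=0$, we also have
$$\eta|w|^2+w^T\Sigma_{l'}w=v^T\Sigma_lv+(K_lv)^T\tau_lv, \tag{6}$$
where $K_l=\Pi_l-\Pi_l\Gamma^T(\Sigma_l+\Sigma_l^T)$ has bounded norm. We shall iterate (5) for $J=\lceil8k\log r\rceil$ steps. Put $K=3Jr\log r$, $N=\lceil\sqrt K\rceil$, and $\vartheta=CN/r$.

*Exceptional directions.* Let $\mu'$ have density at most $e^K$ with respect to the law of $X_l$. Let $\xi$ be the norm of the projection of $\tilde\tau_l$ on a fixed space of matrices of dimension $N_0$. Averaging the exponential bound in Lemma 2(a) over a Gaussian $Q$ gives $\mathbb Ee^{cr\xi^2}\le e^{N_0}$. Thus $\mathbb E_{\mu'}\xi^2\le C(K+N_0)/r$.

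Taking $N_0=N^2$, we see that there cannot be $N$ orthonormal vectors $v$ each having $\mathbb E_{\mu'}|\Pi_U\tilde\tau_lv|^2>\vartheta$ for some subspace $U$ of dimension at most $N$. Let $W_l\subseteq V_l$ be the span of a maximal such family. Then $\dim W_l\le N$, and
$$\mathbb E_{\mu'}|\Pi_U\tilde\tau_lv|^2\le\vartheta|v|^2\qquad\text{whenever } v\perp W_l,\ \dim U\le N . \tag{7}$$
For the original law we may take $W_l=0$.

*The iteration.* Start from a fixed unit vector $v_0\in V_{l}$ and let the parties act alternately. At step $j$ the acting party $l$ forms $w_j=\Gamma\tilde\tau_lv_j$ and projects $-\Pi_{l'}w_j$ onto $V_{l'}\ominus W_{l'}$. It rounds the result within this subspace to accuracy $|v_j|/r$ and announces it as $v_{j+1}$. Here $W_{l'}$ belongs to the law of $X_{l'}$ given the history, which this announcement does not change.

By (4), $|v_{j+1}|\le C|v_j|$, and an announcement need take at most $r^{2r}$ values. Each history is a product event. Except with probability $e^{-r}$, all the histories met have probability at least $e^{-K}$, so that (7) applies. In the exceptional case we stop. Since $|v_j|\le C^J$ and $J=o(r)$, this case and the replacement of $\tau_l$ by $\tilde\tau_l$ in (5) and (6) contribute only $e^{-cr}$ to the mean squares below.

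Put $\epsilon_j=-\Pi_{l'}w_j-v_{j+1}$. By (4) and (7), $\mathbb E|\epsilon_j|^2\le C\vartheta\,\mathbb E|v_j|^2$. Let $\varphi_j=v_j^T\Sigma_lv_j$, where $l$ acts at step $j$. It lies between $|v_j|^2/2$ and $|v_j|^2$. Using (6), (7), and $\sqrt\vartheta=o(\eta)$,
$$\mathbb E\varphi_{j+1}\le\Big(\frac1{1+\eta}+C\sqrt\vartheta\Big)\mathbb E\varphi_j+e^{-cr}\le\Big(1-\frac\eta2\Big)\mathbb E\varphi_j+e^{-cr}.$$
Thus $\sum_j(\mathbb E|v_j|^2)^{1/2}\le Ck$ and $\mathbb E|v_J|^2\le Cr^{-4}$. By (5), up to the negligible errors,
$$B^{-1}Z_lv_0=\sum_{j<J}w_j+\sum_{j<J}B^{-1}Z\epsilon_j+B^{-1}Zv_J,$$
where each $Z$ is $Z_1$ or $Z_2$. The last two terms have root mean square at most $Ck^2\sqrt\vartheta$.

Suppose party $i'$ acts at step $j$. Given the history, $h$ is independent of $X_{i'}$, so (7) gives $\mathbb E(h^Tw_j)^2\le k^2\vartheta\,\mathbb E|v_j|^2$.

Suppose party $i$ acts at a step $j\ge1$. Then $h^Tw_j=\tilde h^Tv_j$, where $\tilde h=\tilde\tau_i^T\Gamma^Th$ is determined by party $i$ and $|\tilde h|\le Ck$. Applying (4) and (7) at step $j-1$ gives $\mathbb E(h^Tw_j)^2\le Ck^2\vartheta\,\mathbb E|v_{j-1}|^2$.

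Hence all terms of $h^TB^{-1}Z_lv_0$ together have root mean square at most $Ck^2\sqrt\vartheta$, apart from $h^Tw_0$ when $l=i$. If $h$ is not random, that term is small as well. Apply this with $v_0$ proportional to $\Pi_1y$ and to $\Pi_2y$, and use (4). ∎

THEOREM 2. *Assume* (2), *and let $x=B^{-1}e$ for a fixed unit vector $e$.*

(a) $\mathbb E\operatorname{tr}B^{-1}\le2r$.

(b) *If $T\le ck$, $k\ge1/c$, and $I(G_1,G_2;\mathcal T)\le cr^2$, then every estimate $\hat x$ computed by one party satisfies $\Pr(|\hat x-x|\le|x|/2)\le1/10$.*

*Proof.* (a): In the initial state $\operatorname{Re}\Gamma^{-1}\succeq I$ and $\|\Gamma^{-1}\|\le2$, so $\frac14\le e^T\Gamma e\le1$. Lemma 4 with $h=e$ gives $\mathbb E\,e^Tx\le2$. Summing over a basis proves (a). Since $e^Tx=\eta|x|^2$, it also gives
$$|x|^2\ge k/8\quad\text{with probability }1-o(1). \tag{8}$$

(b): Add the announcements of Lemma 1. Call a state *normal* if the codimensions sum to at most $\rho r$, and the conditional means of $e^Tx$ and $\operatorname{tr}B^{-1}/r$ are at most 400. These means are nonnegative martingales. By the inequalities of Markov and Doob, all states are normal with probability at least $0.98$.

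In a normal state, Lemma 4 gives $u^T\Gamma u\le2\,\mathbb E\,u^TB^{-1}u+1$ for every unit vector $u$. Hence $e^T\Gamma e\le C$ and $\operatorname{tr}\Gamma\le Cr$. The covariance of $\tilde\tau_iy$ is at most $C|\Pi_iy|^2I/r$, so (4) gives $\mathbb E|\Gamma\tau_iy|^2\le C$. Therefore
$$\mathbb E[h^T(x-y)]^2\le C \tag{9}$$
for every unit vector $h$ determined by one party. Taking $h$ along $\mathbb E[x|X_i]-y$ shows that $\mathbb E\big|\mathbb E[x|X_i]-y\big|^2\le C$.

Let $\bar x_j$ be the mean of $x$ given the state after $j$ turns, stopped at the first abnormal state. A turn discloses no more than the sender's matrix. Each increment of this martingale therefore has mean square at most $C$. Also $|\bar x_0|\le C$. Thus $\mathbb E|\bar x_T|^2\le C(T+1)$.

In a normal final state, (9) gives $|y-\bar x_T|\le C$. Using (9) once more with $h=\hat x/|\hat x|$,
$$\mathbb E\big[(h^Tx)^2;\ \text{all states normal}\big]\le C(T+1).$$
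If $|\hat x-x|\le|x|/2$, then $(h^Tx)^2\ge\frac34|x|^2$. By (8), this has probability at most $0.02+o(1)+C(T+1)/k$. ∎

## 4. HIDING A SMALL MATRIX IN A LARGE ONE

We now distribute an orthogonal matrix of order $r$ among many matrices of order $m\ge r$. The construction is related to the problem of Raz [21] and to the interleaved products of Gowers and Viola [15].

Let $\mathrm{St}(m,r)$ be the set of $m\times r$ matrices with orthonormal columns. For a random element $Y$ of such a set, $D(Y)$ is its relative entropy with respect to the uniform law, and $D(Y|X)$ is the average of this quantity over the conditional laws. Further conditioning cannot decrease it.

The first lemma uses several points attached to one random object, as in Drury's work on the $k$-plane transform [12].

LEMMA 5. *Let $X\in O(m)$ and $Y\in\mathrm{St}(m,r)$ have finite joint relative entropy. Let $Y^1,\dots,Y^N$ be conditionally independent copies of $Y$ given $X$, with $Nr\le m/2$. Let $\Pi$ project onto the span of their columns. If $\mathbb E[\Pi|X]\preceq\theta I$ almost surely, then*
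$$D(Y)+D(XY)-D(Y|X)\le2\theta D(Y|X)+D(X)/N .$$

*Proof.* We need a Brascamp–Lieb inequality of the kind proved in [5]. If a random projector $\Pi_0$ is independent of $Y$ and $\mathbb E\Pi_0\preceq\theta I$, then
$$D(\Pi_0Y\,|\,\Pi_0)\le2\theta D(Y), \tag{10}$$
where the left side is relative to the image of the uniform law.

To verify (10), note that its left side is at most the mean relative entropy of the density of $Y$ averaged over the rotations of $\ker\Pi_0$. This averaging commutes with the heat flow of $SO(m)$. By convexity, the Fisher information of the averaged density is at most the part of the original Fisher information orthogonal to $\mathfrak{so}(\ker\Pi_0)$. The corresponding component of a skew matrix $Q$ has squared norm at most $2\|\Pi_0Q\|_F^2$, whose mean is at most $2\theta\|Q\|_F^2$. Integrating along the flow proves (10).

Let $\mathbf Y=(Y^1,\dots,Y^N)$. The tuples $\mathbf Y$ and $X\mathbf Y$ have the same Gram matrix $\mathbf Q$. Under the uniform laws they are independent given $\mathbf Q$. Hence
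$$D(X)+ND(Y|X)\ge D(\mathbf Y)+D(X\mathbf Y)-D(\mathbf Q)\ge ND(Y)+ND(XY)-D(\mathbf Q).$$
Expose $\mathbf Q$ one block column at a time. At step $j$, condition further on $X,Y^1,\dots,Y^{j-1}$, which does not change the reference law of the new column. That column is determined by the projection of $Y^j$ on the span of the earlier copies. Applying (10) conditionally on $X$ gives $D(\mathbf Q)\le2N\theta D(Y|X)$. ∎

The hypothesis of Lemma 5 holds when little is known about any single combination of the columns of $Y$.

LEMMA 6. *Let $Y\in\mathrm{St}(m,r)$ and $\Xi$ be jointly distributed. Let $\mathcal N$ be a net of mesh at most $1/m$ in the unit sphere of $\mathbb R^r$. Suppose $Yv$ has a density $f_v$ given $\Xi$, relative to the uniform law, and put*
$$\delta(\Xi)=\mathbb E\Big[\max_{v\in\mathcal N}\log^+f_v(Yv)\,\Big|\,\Xi\Big].$$
*There is an absolute $c_0>0$ with the following property. Suppose $N\log|\mathcal N|\le c_0m$ and $\delta(\Xi)\le c_0m/N$ almost surely. Then, for any orthogonal $U(\Xi)$, the projector $\Pi$ onto the span of $N$ independent copies of $U(\Xi)Y$ satisfies $\mathbb E\Pi\preceq I/32$.*

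*Proof.* Fix a unit vector $u$. Call unit vectors $z_1,\dots,z_N$ *bad* if $\sigma_{\min}(z_1,\dots,z_N)<3/4$ or $\sum(u^Tz_j)^2>10^{-3}$. If $N/m$ is small, independent uniform vectors are bad with probability at most $e^{-c_1m}$.

Let $\hat Y^1,\dots,\hat Y^N$ be the copies, and let $M_j$ be the maximum in the definition of $\delta$ for the $j$th copy. Let $\mathcal E$ be the event that $(\hat Y^jv_j)_j$ is bad for some choice of $v_j\in\mathcal N$. Changing measure for each choice gives
$$\mathbb E\big[e^{-\sum M_j};\mathcal E\big]\le|\mathcal N|^Ne^{-c_1m}.$$
Also $\mathbb E\sum M_j\le c_0m$. Thus, for small $c_0$,
$$\Pr(\mathcal E)\le\Pr\Big(\sum M_j>c_1m/2\Big)+e^{(c_0-c_1/2)m}\le1/64 .$$
Outside $\mathcal E$, consider $w=\sum\hat Y^ja_j$ with $\sum|a_j|^2=1$. Rounding the directions of the $a_j$ to $\mathcal N$ changes $w$ by $o(1)$. Hence $|w|\ge1/2$ and $(u^Tw)^2\le2\cdot10^{-3}$. It follows that $|\Pi u|^2\le1/64$. ∎

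Let $G$ be any random variable, and let $g\in O(r)$ be random. Assume, for some $\Lambda\ge1$:

(H) For every $j$ and every fixed $v\in\mathrm{St}(r,j)$, the density of $gv$ given $G$ is at most $\Lambda^{jr}$.

Independently choose uniform $Y_0\in\mathrm{St}(m,r)$ and $X_l,X_l'\in O(m)$ for $1\le l\le q$. Put
$$Y_0'=Y_0g^T,\qquad Y_l=X_lY_{l-1},\qquad Y_l'=X_l'Y_{l-1}' .$$
Then
$$g=Y_q'^{\,T}X_q'\cdots X_1'\,X_1^T\cdots X_q^T\,Y_q . \tag{11}$$
The $2q+2$ factors are called *shares*. Give each share to a different player. The players may communicate with one another and with outsiders whose inputs are independent of these variables.

The only property of communication we need is the usual one. The probability of a transcript $\pi$ is a product of factors in $[0,1]$, one for each share and depending only on $\pi$ and that share. These products sum to 1 over $\pi$ for every assignment of the shares.

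THEOREM 3. *Assume* (H) *and $q\ge1+\log_2m$. If the transcript $\mathcal T$ has $S\ge m$ bits, then*
$$I(G;\mathcal T)\le Cq\log(m\Lambda)\,\frac rm\,S .$$

*Proof.* Put $a_*=C_*q(\log m)rS/m$, with $C_*$ large. We may assume $a_*\le S$, and in particular that $r/m$ is small. We work inward through the levels $i=q,\dots,1$. At each level we expose a few directions and halve the remaining information about $Y_0$.

*Records.* A *record* $\nu$ is a discrete random variable specifying a subspace $\mathcal V\subseteq\mathbb R^r$. Initially $\mathcal V=0$. At level $i$ the *exposed data* $\omega$ are $g|_{\mathcal V}$, together with $Y_l|_{\mathcal V}$ and $Y_l'|_{g\mathcal V}$ for $l\le i$. The *state* is $(\mathcal T,\nu,\omega)$.

For a fixed $\mathcal V$, conditioning on $\omega$ leaves a chain of the same form, with $m$ and $r$ reduced by $\dim\mathcal V$. All matrices and relative entropies below refer to these unexposed parts. Let $\Xi_i=(g,(X_l,X_l')_{l\le i})$ and
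$$K_i=D(Y_0\,|\,\text{state},\Xi_i).$$
Initially $K_q\le S$.

The record will depend on the hidden variables. We account for this with a consequence of Jensen's inequality. If $\xi_{\nu_0}\ge0$ and $\mathbb E\xi_{\nu_0}\le1$ for each fixed value $\nu_0$, then
$$\mathbb E\log\xi_\nu\le H(\nu). \tag{12}$$
Let $\mathsf P$ be the true law given the state. Let $\mathsf Q$ be the law given $\mathcal T$ and $\omega$ when $\mathcal V$ is treated as fixed. By (12), $\mathbb E\,D(\mathsf P\|\mathsf Q)\le H(\nu)$.

Put $a_i=\max(2^{i-q}S,a_*)$, so that $a_1=a_*$. We prove by downward induction that $K_i\le a_i$. We shall also see that throughout
$$\mathbb E\dim\mathcal V\le CqS/m,\qquad H(\nu)\le h:=a_*/32 . \tag{13}$$

*Exposing directions.* Suppose $K_i\le a_i$. Put $N=\lceil16S/a_i\rceil$ and $\delta_0=c_0m/(2N)$. Use nets of mesh $1/m$ and size at most $(3m)^r$ in the unit sphere of $\mathcal V^\perp$. For large $C_*$ we have $1+r\log(3m)\le\delta_0/2$.

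Compute $\delta(\Xi_i)$ of Lemma 6 for $Y_0$, conditionally on the state. If it is at most $\delta_0$, or if $\mathcal V=\mathbb R^r$, append a stop symbol to the record. Otherwise append a vector $v$ maximizing $f_v(Y_0v)$, add it to $\mathcal V$, and repeat. The decision to stop depends only on the state and $\Xi_i$, so it changes neither $K_i$ nor $\delta(\Xi_i)$.

Given $\Xi_i$ and $v$, the newly exposed data are equivalent to $Y_0v$. The conditional density of $Y_0$ is divided by $f_v(Y_0v)$, and by the probability of selecting $v$ given $Y_0v$. The logarithm of the first divisor has mean at least $\delta_0-1$. The reciprocal of the second has mean at most $|\mathcal N|$. Thus each new direction lowers $K_i$ by at least $\delta_0/2$ on average.

The expected number of new directions is therefore at most $2a_i/\delta_0\le CS/m$. Each adds $O(r\log m)$ bits to the record. Summing over the levels gives (13) for large $C_*$.

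*One link.* Fix the state after stopping, and write $X=X_i$ and $Y=Y_{i-1}$. Given $X$, the matrix $Y$ has the form $U(\Xi_i)Y_0$. Lemmas 6 and 5 give
$$D(Y)+D(XY)-D(Y|X)\le\tfrac1{16}D(Y|X)+D(X)/N . \tag{14}$$

Under $\mathsf Q$, the pair $(X,Y)$ has density $\phi(X)f_+(XY)u(Y)$. Here $\phi$ is the factor of the share $X$, and $f_+$ is the average of the factors farther out on the same side. Both are normalized to be probability densities, and $u$ collects the remaining factors. Define the probability density
$$f(Y)=\int\phi(X)f_+(XY)\,dX .$$
The functions $fu$, $f_+$, and $\phi$ are all probability densities. Taking expectations under $\mathsf P$, we obtain
$$D(Y)\ge\mathbb E\log f(Y)+\mathbb E\log u(Y),\qquad D(XY)\ge\mathbb E\log f_+(XY),$$
$$D(Y|X)\le\mathbb E\log f_+(XY)+\mathbb E\log u(Y)+D(\mathsf P\|\mathsf Q).$$
The last inequality uses $D(X)\ge\mathbb E\log\phi(X)$. Hence the left side of (14) is at least $\mathbb E\log f(Y)-D(\mathsf P\|\mathsf Q)$.

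Now average over the states. The mean of $D(Y|X)$ is at most $K_i$, and the mean of $D(X)$ is at most $H(\mathcal T,\nu)\le2S$. The same argument applies on the primed side, since the span of $Y'_{i-1}$ is also a rotation of the span of $Y_0$ determined by $\Xi_i$. Call the resulting density $f'$. Then
$$F:=\mathbb E\log\big[f(Y_{i-1})f'(Y'_{i-1})\big]\le\frac{a_i}8+\frac{4S}N+2h\le\frac38a_i+2h . \tag{15}$$

*The induction step.* Under $\mathsf Q$, given $\Xi_{i-1}$, the density of $Y_0$ is $f(Y_{i-1})f'(Y'_{i-1})/Z$, where
$$Z=\Pr(\mathcal T\,|\,\omega,\Xi_{i-1})\big/\tilde p(\mathcal T).$$
Here $\tilde p$ is the law that the transcript would have if the unexposed parts of $Y_{i-1}$ and $Y'_{i-1}$ were independent and uniform. Since $\tilde p$ sums to 1, we have $\mathbb EZ^{-1}\le1$ for each fixed $\mathcal V$. Using (12) once for $Z^{-1}$ and once to pass from $\mathsf Q$ to $\mathsf P$,
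$$D(Y_0\,|\,\text{state},\Xi_{i-1})\le F+2h\le a_i/2 .$$
Forgetting the exposed data of level $i$ cannot increase the left side. Thus $K_{i-1}\le a_{i-1}$.

*Conclusion.* After level 1, compare the law of the state given $G$ with a law that does not depend on $G$. In the latter, $\nu$ has its own marginal, $g|_{\mathcal V}$ is uniform, the other exposed data have their prior law given $g|_{\mathcal V}$, and $\mathcal T$ has law $\tilde p$. By (H), the mean log likelihood ratio is at most
$$H(\nu)+r\log\Lambda\ \mathbb E\dim\mathcal V+\mathbb E\log\frac{\Pr(\mathcal T\,|\,\omega,G)}{\tilde p(\mathcal T)} .$$
By (12), replacing the numerator by $\Pr(\mathcal T\,|\,\omega,g,Y_0)$ costs at most $h$. The quotient then becomes $f(Y_0)f'(Y_0')$. Equations (13) and (15) give
$$I(G;\mathcal T)\le a_*+Cq(\log\Lambda)\,rS/m . \qquad ∎$$

## 5. THE LOWER BOUND FOR A GIVEN PROFILE

We now build the hard matrices. Put
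$$q=1+\lceil\log_2n\rceil,\qquad t=2q+2,\qquad m=\lfloor n/(5t)\rfloor .$$
Let $r\le m$ be even, and let $k,\eta,G_1,G_2,B$ be as in (2). For independent uniform $U_i\in SO(r)$ and $\beta=1-n^{-5}$, define the orthogonal matrices
$$R_i=(U_i+\beta I)(I+\beta U_i)^{-1},\qquad g_i=R_i(I-G_i)(I+G_i)^{-1}.$$
Thus $g_i$ is a slightly perturbed Cayley transform of $G_i$.

The pair $(G_i,g_i)$ satisfies (H) with $\Lambda=8n^5$. Indeed, $R_iv=w$ implies $U_i(v-\beta w)=w-\beta v$, and $\sigma_{\min}(v-\beta w)\ge n^{-5}$ for frames $v,w$. If $R_iv$ is within $\epsilon$ of a given frame, it follows that $U_i$ maps a certain fixed frame to within $4n^5\epsilon$ of another. Comparing the measures of these balls as $\epsilon\to0$ gives the bound.

Write (11) for $g_i$ as $g_i=M_{i,t}\cdots M_{i,1}$, using independent randomness for $i=1,2$. Let $e$ be the first unit vector of $\mathbb R^r$. Consider the following equations in $x,w_i\in\mathbb R^r$ and vectors $u_{i,l},v_{i,l}$ of matching sizes:
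$$\begin{aligned}
&u_{i,1}=x+w_i, && u_{i,l}=v_{i,l-1}\quad(2\le l\le t),\\
&v_{i,l}=M_{i,l}u_{i,l}\quad(1\le l\le t),\qquad && v_{i,t}=x-w_i,\\
&\eta x+w_1+w_2=e .
\end{aligned} \tag{16}$$
This is a square system $Kz=b$ of order at most $n$, and $\|K\|\le4$. Let
$$A=\tfrac1{16}KK^T\oplus I$$
have order $n$, and extend $b$ by zeros.

The unknown $u_{i,l}$ occurs in only two block equations. Only the two corresponding block rows of $A$ involve $M_{i,l}$, and they involve no other share. We place these rows together, with all rows for $i=1$ before those for $i=2$.

LEMMA 7. *With probability at least $0.98$, the following hold.*

(a) *For $0\le j<n$,*
$$\sqrt{\lambda_{j+1}(A)}\ge\frac cL\min\Big(1,\ \frac1k+\frac j{rL}\Big).$$

(b) *From any approximation to $A^{-1}b$ with relative $A$-norm error $\varepsilon$, and from the shares of $g_1$, one can compute an approximation to $B^{-1}e$ with relative Euclidean error $C\varepsilon+o(1)$.*

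*Proof.* By Weyl's integration formula, the eigenangles of $U_i$ have intensity $O(r)$. With probability $1-O(1/n)$ they all differ from $\pi$ by at least $n^{-2}$. Then $\|R_i-I\|\le Cn^{-3}$. Hence $g_i$ is the Cayley transform of a skew matrix $\tilde G_i$ with $\|\tilde G_i-G_i\|\le Cn^{-3}$. Put $\tilde B=\eta I+\tilde G_1+\tilde G_2$.

Equations (16) give $g_i(x+w_i)=x-w_i$. Thus $w_i=\tilde G_ix$ and $\tilde Bx=e$. All shares are contractions, so the same elimination applied to an arbitrary vector $z$ gives
$$|\tilde Bx|\le C\sqrt t\,|Kz|,\qquad |z|\le C\sqrt t\,|x|+Ct\,|Kz| . \tag{17}$$

(a): Restrict $x$ to the complement of the lowest $j$ right singular vectors of $\tilde B$, or to zero if $j\ge r$. By (17) and the minimax principle,
$$\sigma_{j+1}(K)\ge ct^{-1}\min\big(1,\sigma_{j+1}(\tilde B)\big),$$
where the minimum is 1 if $j\ge r$.

The number of singular values of $G_1+G_2$ not exceeding $y$ is at most $2y\operatorname{tr}(yI+G_1+G_2)^{-1}$. Apply Theorem 2(a) and Markov's inequality at the $O(L)$ dyadic values of $y$ between $\eta$ and $1/80$. With probability $0.99$, this number is at most $CrLy$ throughout the range. Since $G_1+G_2$ is skew, $\sigma_{j+1}(B)\ge c\min(1,\eta+j/(rL))$. The same bound holds for $\tilde B$.

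(b): Let $\hat\xi$ be the given approximation with the padding removed, and put $\hat z=K^T\hat\xi/16$. For the solution $z$ of (16), we have
$$|\hat z-z|\le\varepsilon|z|\le C\varepsilon\sqrt t\,|x| .$$
The blocks $\hat u_{1,l}$ of $\hat z$ involve only the shares of $g_1$. The exact blocks are $u_{1,l}=J_l(I+\tilde G_1)x$, where $J_l=M_{1,l-1}\cdots M_{1,1}$ is an isometry. Hence
$$\hat x=(I+\tilde G_1)^{-1}\,\frac1t\sum_{l=1}^tJ_l^T\hat u_{1,l}$$
satisfies $|\hat x-x|\le|\hat z-z|/\sqrt t\le C\varepsilon|x|$. Finally, $|x-B^{-1}e|\le Ckn^{-3}|x|$. ∎

We now state and prove the main result.

THEOREM 4. *There is an absolute $\varepsilon_0>0$ such that the following holds for all sufficiently large $n$. Let $\ell$ be a profile with $\ell_n\le L^{-3}$, and let $s,p\ge1$. If a randomized algorithm with $ns$ bits of memory and $p$ passes has accuracy $\varepsilon_0$ on $\mathcal A(\ell)$, then*
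$$p\ \ge\ \frac1{L^8}\,\min_{0\le j\le n}\frac{1+j/s'}{\sqrt{\ell_{j+1}}},\qquad s'=\max(s,p^8).$$

*Proof.* Suppose not. Then
$$\sqrt{\ell_{j+1}}<\frac{1+j/s'}{pL^8},\qquad 0\le j\le n . \tag{18}$$
Take $k=C_2p$ with $C_2$ a large constant, and let $r$ be the least even integer exceeding $ps'L^5$. Then (2) holds. The case $j=n$ of (18) gives $ps'L^8\le2n$, so $r\le m$.

On the event of Lemma 7,
$$\sqrt{\lambda_{j+1}(A)}\ge\min\Big(\frac cL,\ \frac{c\,(1+j/s')}{pL^7}\Big)\ge\sqrt{\ell_{j+1}},\qquad 0\le j<n,$$
by (18) and $\ell_n\le L^{-3}$. Thus $A\in\mathcal A(\ell)$. We may fix the random bits of the algorithm so that, with probability at least $0.6$, this event occurs and the algorithm succeeds.

Give each share to a player, who processes the corresponding rows and announces the memory. The resulting transcript $\mathcal T$ has $S=2tpns$ bits. We apply Theorem 3 to each set of shares, with the other players as outsiders. Since $G_1$ and $G_2$ are independent, and remain so given $\mathcal T$,
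$$I(G_1,G_2;\mathcal T)=I(G_1;\mathcal T)+I(G_2;\mathcal T)\le CL^2\frac rmS\le CL^4rps\le\frac{Cr^2}L .$$

The same computation is a protocol of Sec. 3. Party $i$ privately generates $g_i$ and its shares from $G_i$, and acts for all of their players. There are $2p$ messages. For large $C_2$ the hypotheses of Theorem 2(b) hold. But by Lemma 7(b), if $\varepsilon_0$ is small, party 1 finds $B^{-1}e$ with relative error at most $1/2$ with probability at least $0.6$. This is a contradiction. ∎

NOTE. The hard matrices have $\lambda_1\ge n^{-3}$. Each player may therefore round its entries to $O(L)$ bits without affecting the argument, and the theorem also holds for inputs of this word length.

COROLLARY. (a) *If $\ell_n\le L^{-3}$ and $s\ge P_s^8$, then accuracy $\varepsilon_0$ with $ns$ bits requires at least $P_s/L^8$ passes.*

(b) *Fix $d\ge1$ and $8/(8+d)<\sigma<1$, and let $\ell_j=L^{-3}(j/n)^{2/d}$ for $j\le n$. The least number of passes giving accuracy $\varepsilon_0$ with $n^{1+\sigma}$ bits is $n^{(1-\sigma)/d}$, up to a factor $L^{O(1)}$.*

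*Proof.* (a): Either $p\ge P_s$, or $s'=s$ and Theorem 4 applies.

(b): For $s=n^\sigma$, formula (1) gives $(n/s)^{1/d}\le P_s\le CL^{3/2}(n/s)^{1/d}$. Hence $s\ge P_s^8$, and (a) gives the lower bound. For the upper bound, use Theorem 1(b) with block size and $j$ both equal to $\lfloor cn^\sigma/L\rfloor$. ∎

## 6. REMARKS AND CONCLUSIONS

In the range covered by the corollary, formula (1) measures the difficulty of the problem itself. For example, suppose that up to $j$ eigenvalues may be arbitrarily small and the rest lie in $[1/\kappa,1]$, with $\kappa\ge L^3$. Then (1) becomes
$$\min\big\{(1+j/s)\sqrt\kappa,\ 1+n/s\big\}.$$
When $s$ is at least the eighth power of this number, no method of compressing the small eigenspace improves on processing it $s$ vectors at a time by more than logarithmic factors.

The result has several limitations. The condition $s\ge P_s^8$ comes from the error estimate in Lemma 4, and we do not expect it to be necessary. For smaller $s$, Theorem 4 gives only the bound with block size $p^8$, which may be weaker. The condition $\ell_n\le L^{-3}$ comes from the length of the product (11). We have not tried to reduce the powers of $L$.

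The bounds are worst case bounds over a class. The hard matrices contain dense blocks, and nothing is claimed about a particular discretized operator having the same profile. A profile bounds the eigenvalues only from below, so it does not express any gain from clusters or from a few large outliers. Access to the matrix is sequential, and random access is not covered.

Finally, when the minimizing $j$ in (1) has $j^2$ much larger than $ns$, our matching upper bound counts real numbers rather than bits. Whether the $\lceil n/s\rceil$ passes of the block conjugate gradient algorithm can be achieved with words of logarithmic length is not settled here.
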